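# The Factorization Norm of Queries and the Optimal Regret of Online Selectivity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the answers to counting queries can be learned online. A learner receives adversarial queries to an unknown distribution on $k$ bins, predicts the selectivity of each, and is then told the true value. Its regret is its total absolute error. We prove that the optimal regret for range queries is $\Theta(\log k)$. This answers a question of Shen, Panigrahi, and Roy, whose upper bound was $O(\sqrt{k\log k})$. Our main theorem applies to *every* finite class $Q$ of linear queries: up to a factor $O(\sqrt{\log k})$ and an additive constant, the optimal regret is the factorization norm $\gamma_2(Q)$, however many queries $Q$ contains. We also obtain the tight rates $\Theta_d(k^{1/2-1/(2d)})$ for the hardest classes of VC-dimension $d\ge2$ and $\Theta(\sqrt k)$ for unrestricted queries. For joins of $u$ tables, we show that the regret is $u\log k$ up to a factor $O(\log 2u)$.

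## 1 Introduction

A database system that executes a query learns its selectivity, the fraction of the data that satisfies it. It is natural to use this feedback to predict the selectivities of later queries. Most guarantees for such learned estimators assume that the queries come from a fixed distribution. Shen et al. [2026] removed this assumption by treating the task as online learning. For a static database, their model is realizable online regression over the convex hull of $k$ functions. Under squared loss, they showed that range queries and arbitrary queries both have regret $\Theta(\log k)$. Under absolute loss the class of queries matters much more: the regret is constant for point queries and about $\sqrt k$ for arbitrary ones. They left open the optimal regret of range queries under absolute loss, and asked for an extension to joins and to queries with several predicates.

We settle the question on range queries, for both static and dynamic databases. We then identify the parameter that governs the regret of an arbitrary class $Q$. It is the factorization norm $\gamma_2(Q)$, which can be computed by a semidefinite program. Table 1 lists our bounds for static databases. None of them depends on the number of rounds.

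| Queries | Shen et al. [2026] | This paper |
|---|---|---|
| Ranges | $\Omega(\log k)$, $O(\sqrt{k\log k})$ | $\Theta(\log k)$ |
| Joins of $u$ tables | not treated | $\Omega(u\log k)$, $O(u\log(2u)\log k)$ |
| Any finite class $Q$ | $O(\sqrt{k\log k})$ | between $\frac{\gamma_2(Q)-\sqrt3}{32\sqrt{\log k}}$ and $\gamma_2(Q)\sqrt{2\ln k}$ |
| VC-dimension $d\ge2$, worst case | $O(\sqrt{k\log k})$ | $\Theta_d(k^{1/2-1/(2d)})$ |
| All subsets, or all linear queries | $\Omega(\sqrt{k/\log k})$, $O(\sqrt{k\log k})$ | $\Theta(\sqrt k)$ |

*Table 1: Optimal regret under absolute loss.*

The obvious approach is to summarize each candidate database by a small sample that answers all queries approximately, and to discard the samples that the feedback contradicts. This loses in two ways. For ranges it gives $\log^2k$, because it pays for the hardest database separately at each accuracy. We use summaries of variable length, for which no database is expensive at many accuracies at once. For large classes it can lose a power of $k$, because a summary has to answer exponentially many queries that will never be asked. Our general learner uses no summaries. It maximizes a concave potential, the sum of an entropy and a measure of the variance that past queries leave unexplained.

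We study only the absolute loss. The general learner solves two concave programs per round. The learners based on summaries, which give the tight rates, are not computationally efficient.

**Outline.** Sect. 2 discusses earlier work, and Sect. 3 contains the model and our tools. In Sect. 4 we bound the regret of range queries, join queries, and general classes. Sect. 5 applies these methods to further classes and to dynamic databases.

## 2 Related Work

Riondato et al. [2011] used $\varepsilon$-approximations, stored as one sample per table, as summaries that estimate the selectivities of all select and join queries in a class of bounded VC-dimension. We use summaries of this kind in Sect. 5.2, and build them by the rounding method of Lovász et al. [1986] and Matoušek et al. [1993]. Hu et al. [2022] proved that selectivities can be learned from independent random queries. The online model, and the best previous bounds in it, are those of Shen et al. [2026].

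Attias et al. [2023] characterized realizable online regression by a dimension defined through scaled Littlestone trees. Evaluating that dimension for a given class is a separate problem. Doron-Arad et al. [2026] bounded it by an integral of logarithmic covering numbers, which has order $\log^2 k$ for range queries. Prefix queries correspond to noise-free online isotonic regression [Kotłowski et al. 2016]. There, each answer splits the problem into two independent parts. A range query reveals only a difference of two prefix sums, and no such splitting occurs.

Several of our tools are adapted from earlier work. Lemma 1 combines weighted majority [Littlestone and Warmuth 1994], in the median form used by Roth and Roughgarden [2010], with aggregation across accuracies in the manner of Liu et al. [2021] and Daskalakis and Golowich [2022]. The code of Lemma 2 is an adaptive tree code of the type studied by Cohen et al. [2001], and it resembles the q-digest [Shrivastava et al. 2004]. Deriving predictions from a concave potential follows the Burkholder method [Foster et al. 2018]. Our general lower bound borrows the freezing of coordinates from the random walk of Lovett and Meka [2015].

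The norm $\gamma_2$ approximates hereditary discrepancy [Matoušek et al. 2020] and governs the error of private query release [Edmonds et al. 2020]. We know of no earlier result that characterizes cumulative absolute loss by it.

## 3 Preliminaries

We assume $k\ge2$, write $[k]=\{1,\dots,k\}$, and take $\log$ in base 2.

**Definition 1.** A *database* is a probability vector $w$ on the *bins* $[k]$. A *linear query* is a vector $q\in[0,1]^k$, and its *selectivity* is $\langle q,w\rangle$. It is a *subset query* if $q\in\{0,1\}^k$, and a *range query* if it is the indicator of an interval.

**Definition 2.** A database with $u$ tables is a sequence $w_1,\dots,w_u$ of probability vectors on $[k]$. A *join query* is a conjunction of any number of conditions of the forms $x_i\ \mathrm{op}\ a$ and $x_i\ \mathrm{op}\ x_j$, where $a\in[k]$ and $\mathrm{op}\in\{<,\le,=,\ge,>\}$. Its selectivity is the probability that independent $x_i\sim w_i$ satisfy it, that is, the output size divided by the product of the table sizes.

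**Definition 3.** Let $Q$ be a known class of queries and $w$ an unknown database. In round $t$ the learner receives $q_t\in Q$, predicts $\hat y_t$, and observes the selectivity $y_t$ of $q_t$. The *optimal regret* $L(Q)$ is the infimum, over possibly randomized learners, of the supremum of $\mathbb E\sum_t|\hat y_t-y_t|$ over all databases and all finite query sequences.

Our learners are deterministic, so our upper bounds also hold for adaptively chosen queries. Our lower bounds use random databases and queries that do not depend on the learner.

### 3.1 Factorization Norm and VC-Dimension

**Definition 4.** For a finite class $Q$ of linear queries, $\gamma_2(Q)$ is the least $\gamma$ for which there are Euclidean vectors $a_q$ and $b_x$ such that
$$q(x)=\langle a_q,b_x\rangle,\qquad \|a_q\|\le\gamma,\qquad\|b_x\|\le1\qquad(q\in Q,\ x\in[k]).$$

Given distributions $\pi$ on $Q$ and $p$ on $[k]$, let $Q_{\pi,p}$ be the matrix with entries $\sqrt{\pi(q)p(x)}\,q(x)$.

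**Theorem 1** [Lee et al. 2008]. *The norm $\gamma_2(Q)$ is the maximum, over $\pi$ and $p$, of the sum of the singular values of $Q_{\pi,p}$.*

The *VC-dimension* of a class of subset queries is the largest size of a set of bins on which the queries induce all subsets. We use the following discrepancy bound.

**Theorem 2** [Matoušek 1995]. *For each $d\ge2$ there is a constant $C_d$ with the following property. If $Q$ has VC-dimension at most $d$ and $S\subseteq[k]$, then some coloring $\chi:S\to\{-1,1\}$ satisfies $|\sum_{x\in S}q(x)\chi(x)|\le C_d|S|^{1/2-1/(2d)}$ for all $q\in Q$.*

### 3.2 Combining Predictors of Different Accuracies

An *expert* is a deterministic learner. For example, a fixed summary of a database is an expert that ignores the feedback. A *coded family* is a finite set of experts $c$ with lengths $|c|$ such that $\sum_c2^{-|c|}\le1$. The lengths of a prefix-free code have this property.

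**Lemma 1.** *Let $\varepsilon_0,\varepsilon_1,\dots$ be positive numbers tending to zero, with $\varepsilon_0\ge1/2$, and let $\mathcal C_1,\mathcal C_2,\dots$ be coded families. There is a deterministic learner with the following guarantee. If, for each $j$, some $c_j\in\mathcal C_j$ errs by more than $\varepsilon_j$ in at most $M_j$ rounds, then*
$$\sum_t|\hat y_t-y_t|\le5\sum_{j\ge1}\varepsilon_{j-1}\,(|c_j|+M_j).$$

*Proof.* Give each $c\in\mathcal C_j$ the initial weight $2^{-|c|}$, and halve it whenever $c$ errs by more than $\varepsilon_j$. In a given round, let $m_j$ be a weighted median of the predictions of $\mathcal C_j$. Set $I_j=[m_j-\varepsilon_j,m_j+\varepsilon_j]$ and $I_0=[0,1]$.

If the answer $y$ is outside $I_j$, then experts carrying at least half of the weight of $\mathcal C_j$ are penalized. The total weight then drops to at most $3/4$ of its value. It starts at most $1$ and stays at least $2^{-|c_j|-M_j}$. Hence $y\notin I_j$ in at most $(|c_j|+M_j)/\log(4/3)\le\frac52(|c_j|+M_j)$ rounds.

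The learner predicts a point of $I_0\cap\dots\cap I_J$, where $J\le\infty$ is the largest index for which this intersection is nonempty. If $y$ is in every $I_j$, the prediction is exact. Otherwise, let $j\ge1$ be the first index with $y\notin I_j$. Then $J\ge j-1$, so $y$ and the prediction both lie in $I_{j-1}$, and the loss is at most $2\varepsilon_{j-1}$. Charging this loss to level $j$ gives the bound. ∎

## 4 The Regret of Classes of Queries

We treat range queries first and then extend the construction to joins. The last part of the section handles arbitrary linear queries by a different method.

### 4.1 Range Queries

Range selectivities are differences of values of the distribution function, so we need a code for monotone functions.

**Lemma 2.** *For every $\tau>0$ there is a prefix-free encoding of the nondecreasing functions $G:\{0,\dots,k\}\to\mathbb R$ with $G(0)=0$ that has the following properties.*

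1. *The codeword of $G$ determines a nondecreasing $\hat G$ with $\hat G(0)=0$ and $G-2\tau\le\hat G\le G$.*
2. *If $\ell_G(\tau)$ is the length of this codeword, $\tau_0>0$, and $\tau_j=2^{-j}\tau_0$, then*
$$\sum_{j\ge1}\tau_j\,\ell_G(\tau_j)\le G(k)\,(10\lceil\log k\rceil+8)+4\tau_0 .$$

A single term of this sum can already have order $G(k)\log k$. The lemma shows that, for a fixed $G$, the whole sum has no larger order.

*Proof.* Fix a binary tree of intervals of height $\lceil\log k\rceil$, with root $(0,k]$ and the single bins as leaves. The *mass* of $(a,b]$ is $G(b)-G(a)$. Starting from the root, split every interval that has more than one bin and mass greater than $\tau$. If this makes $s$ splits, it partitions $[k]$ into $s+1$ *buckets*. We record the partition in $2s+1$ bits by a preorder traversal.

For each bucket $(a,b]$, record the integer $z=\lfloor G(b)/\tau\rfloor-\lfloor G(a)/\tau\rfloor$ using the Elias code for $z+1$, which takes $1+2\lfloor\log(z+1)\rfloor$ bits. A bucket of mass $g$ has $z\le\lceil g/\tau\rceil$. It therefore takes at most $3$ bits if $g\le\tau$, and at most $3+2\log(g/\tau)$ bits otherwise. In the second case the bucket is a single bin. Writing $g_x$ for the mass of bin $x$, we get
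$$\ell_G(\tau)\le5s+4+2\sum_{x:\,g_x>\tau}\log(g_x/\tau).\tag{1}$$

Set $\hat G(x)=\tau\lfloor G(a)/\tau\rfloor$, where $a$ is the largest bucket boundary with $a\le x$. Either $x=a$, or $x$ lies inside a bucket of mass at most $\tau$. This proves the first property.

An interval of mass $g$ is split at level $j$ only if $\tau_j<g$, and these values $\tau_j$ sum to at most $2g$. The internal nodes of the tree have total mass at most $G(k)\lceil\log k\rceil$. So the term $5s$ of (1) contributes at most $10\,G(k)\lceil\log k\rceil$ to the sum in the second property. The constant term contributes $4\tau_0$. Finally, each interval $[2^{-i}g,2^{1-i}g)$ contains at most one $\tau_j$, so
$$\sum_{j:\,\tau_j<g}\tau_j\log(g/\tau_j)\le\sum_{i\ge1}i\,2^{1-i}g=4g .$$
The last term of (1) thus contributes at most $8\,G(k)$. ∎

**Theorem 3.** *The class $Q$ of range queries satisfies*
$$\tfrac12\lfloor\log k\rfloor\le L(Q)\le200\lceil\log k\rceil+180 .$$

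*Proof.* Apply Lemma 2 to $G(x)=\sum_{x'\le x}w(x')$, with $\tau_0=1/4$. Each codeword at level $j$ defines an expert that predicts $\hat G(b)-\hat G(a)$ for the range $(a,b]$. The expert given by the true database never errs by more than $\varepsilon_j=2\tau_j$. Since $\varepsilon_{j-1}=4\tau_j$, Lemma 1 bounds the loss by $20\sum_j\tau_j\ell_G(\tau_j)\le20(10\lceil\log k\rceil+9)$.

The lower bound is the binary search argument used by Shen et al. [2026]. Put all the mass on a uniformly random bin among the first $2^{\lfloor\log k\rfloor}$, and search for that bin. The $\lfloor\log k\rfloor$ answers are independent fair bits, and each costs at least $1/2$ in expectation. ∎

### 4.2 Join Queries

If each table is summarized with accuracy $\tau$, the error on a join can have order $u\tau$. This leads to a regret bound of $O(u^2\log k)$. We avoid the accumulation of errors by making each summary more accurate near the two ends of its table. For $p\in[0,1]$ define
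$$\lambda(p)=\min\{p,1-p\}+\frac1u,\qquad\psi(p)=\int_0^p\frac{dt}{\lambda(t)} .$$
Then $\psi(1)=2\ln(1+u/2)$.

**Lemma 3.** *Let $w$ and $\hat w$ be databases with $u$ tables, with distribution functions $F_i$ and $\hat F_i$. Suppose that $\tau\le1/4$ and $|\psi(F_i(a))-\psi(\hat F_i(a))|\le2\tau$ for all $i$ and $a$. Then the selectivities of any join query on $w$ and on $\hat w$ differ by at most $16\tau$.*

*Proof.* For $s\in[0,1]$ let $w_i^s=(1-s)w_i+s\hat w_i$, with distribution function $F_i^s$. As a function of $\psi$, the quantity $\ln\lambda$ is 1-Lipschitz. Hence $\lambda(p)\le e^{2\tau}\lambda(F_i^s(a))\le2\lambda(F_i^s(a))$ for every $p$ between $F_i(a)$ and $\hat F_i(a)$. Integrating $dp=\lambda\,d\psi$ gives $|F_i(a)-\hat F_i(a)|\le4\tau\lambda(F_i^s(a))$. For an interval $S=(a,b]$ it follows that
$$|\hat w_i(S)-w_i(S)|\le4\tau\Big(F_i^s(a)+1-F_i^s(b)+\frac2u\Big)=4\tau\Big(1-w_i^s(S)+\frac2u\Big).\tag{2}$$

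Fix a join query. For $x\in[k]^u$, let $S_i(x)$ be the set of values of the $i$-th coordinate that satisfy the query when the other coordinates are those of $x$. This set is an interval, possibly empty, and it does not depend on $x_i$. Call $i$ *critical* for $x$ if $S_i(x)\neq\emptyset$ and $x_i\notin S_i(x)$. If $x$ satisfies the query, no index is critical. If $x$ violates some condition, every critical index occurs in that condition. So at most two indices are critical.

Let $\sigma(s)$ be the selectivity on $w^s$, and draw $x$ from the product of the $w_i^s$. By the product rule and (2),
$$|\sigma'(s)|=\Big|\sum_i\mathbb E\big[\hat w_i(S_i(x))-w_i(S_i(x))\big]\Big|\le4\tau\sum_i\Big(\Pr[i\text{ is critical}]+\frac2u\Big)\le16\tau .$$
Integrating over $s$ completes the proof. ∎

**Theorem 4.** *The class $Q$ of join queries on $u$ tables satisfies*
$$\tfrac u2\lfloor\log k\rfloor\le L(Q)=O(u\log(2u)\log k).$$

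*Proof.* Take $\tau_0=1/32$. At level $j$, encode each $G_i=\psi\circ F_i$ by Lemma 2 and concatenate the $u$ codewords. Decode them by setting $\hat F_i(a)=\psi^{-1}(\hat G_i(a))$ for $a<k$, and $\hat F_i(k)=1$. These are distribution functions. By Lemma 3 they answer every join query within $\varepsilon_j=16\tau_j$. Lemmas 1 and 2 then bound the loss by
$$160\sum_i\sum_j\tau_j\,\ell_{G_i}(\tau_j)\le160\,u\Big(\psi(1)\,(10\lceil\log k\rceil+8)+\tfrac18\Big).$$
For the lower bound, run the binary search of Thm. 3 on each table in turn. ∎

### 4.3 General Queries

Let $Q$ be a finite class of linear queries with $\gamma=\gamma_2(Q)>0$, and fix vectors $a_q,b_x\in\mathbb R^r$ as in Def. 4. Let $b^j\in\mathbb R^k$ be the function that maps $x$ to the $j$-th coordinate of $b_x$. For a database $\mu$, a function $f\in\mathbb R^k$, and a subspace $U\subseteq\mathbb R^k$, define
$$D_\mu(f,U)=\min_{h\in U}\sum_x\mu(x)\,(f(x)-h(x))^2,\qquad R(\mu,U)=\sum_{j=1}^rD_\mu(b^j,U).$$
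We have $0\le R(\mu,U)\le\sum_x\mu(x)\|b_x\|^2\le1$. Each $D_\mu(b^j,U)$ is a minimum of linear functions of $\mu$, so $R(\cdot,U)$ is concave and upper semicontinuous.

**Lemma 4.** *If $q\in Q$ and $U'=U+\mathrm{span}(q)$, then $R(\mu,U)-R(\mu,U')\ge D_\mu(q,U)/\gamma^2$.*

*Proof.* We may assume that $D_\mu(q,U)>0$. In $L^2(\mu)$, let $e$ be the unit vector along the component of $q$ orthogonal to $U$. By Pythagoras' theorem, $R(\mu,U)-R(\mu,U')=\sum_j\langle b^j,e\rangle_\mu^2$. Since $q=\sum_ja_q(j)\,b^j$, the Cauchy–Schwarz inequality gives
$$D_\mu(q,U)=\langle q,e\rangle_\mu^2\le\gamma^2\sum_j\langle b^j,e\rangle_\mu^2 .\qquad∎$$

Let $H$ be the Shannon entropy in nats. Our potential is
$$P(\mu,U)=\alpha H(\mu)+\beta R(\mu,U),\qquad\alpha=\frac{\gamma}{\sqrt{2\ln k}},\quad\beta=\gamma\sqrt{\frac{\ln k}2}.$$

> **Algorithm 1.** Let $K_1$ be the set of all databases, and let $U_1=\{0\}$. In round $t$:
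> 1. Receive $q_t$ and set $U_{t+1}=U_t+\mathrm{span}(q_t)$.
> 2. Compute $A^{\pm}=\max_{\mu\in K_t}\big(P(\mu,U_{t+1})\pm\langle q_t,\mu\rangle\big)$.
> 3. Predict $\hat y_t=(A^+-A^-)/2$.
> 4. Receive $y_t$ and set $K_{t+1}=\{\mu\in K_t:\langle q_t,\mu\rangle=y_t\}$.

**Lemma 5.** *The total loss of Algorithm 1 is at most $\gamma\sqrt{2\ln k}$.*

*Proof.* Let $\Phi_t=\max_{\mu\in K_t}P(\mu,U_t)$. Then $\Phi_t\ge0$ and $\Phi_1\le\alpha\ln k+\beta=\gamma\sqrt{2\ln k}$. It suffices to prove that
$$\Phi_{t+1}+|y_t-\hat y_t|\le\tfrac12(A^++A^-)\le\Phi_t .\tag{3}$$
Restricting the maxima in step 2 to $K_{t+1}$ shows that $\Phi_{t+1}\pm y_t\le A^\pm$. Hence $\Phi_{t+1}\pm(y_t-\hat y_t)\le\frac12(A^++A^-)$, which is the first inequality.

For the second, write the two maximizers of step 2 as $\mu+\delta$ and $\mu-\delta$. Then $\mu\in K_t$ and $|\delta(x)|\le\mu(x)$. Put
$$X=\sum_{x:\,\mu(x)>0}\frac{\delta(x)^2}{\mu(x)},\qquad D=D_\mu(q_t,U_t).$$
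The two maximizers give the same answers to all earlier queries, so $\langle h,\delta\rangle=0$ for every $h\in U_t$. Choosing $h$ to attain $D$, we get
$$\langle q_t,\delta\rangle=\langle q_t-h,\delta\rangle\le\sqrt{DX}.$$
The inequality $(1+z)\ln(1+z)+(1-z)\ln(1-z)\ge z^2$, valid for $|z|\le1$, gives
$$\tfrac12\big(H(\mu+\delta)+H(\mu-\delta)\big)\le H(\mu)-X/2 .$$
The concavity of $R$ and Lemma 4 give
$$\tfrac12\big(R(\mu+\delta,U_{t+1})+R(\mu-\delta,U_{t+1})\big)\le R(\mu,U_t)-D/\gamma^2 .$$
Together, these three bounds yield
$$\tfrac12(A^++A^-)\le P(\mu,U_t)-\frac{\alpha X}2-\frac{\beta D}{\gamma^2}+\sqrt{DX}.$$
Since $\alpha\beta=\gamma^2/2$, the last three terms sum to at most zero. This proves (3). ∎

For the lower bound we build the database by a random walk. Each step changes the answer to the current query and preserves all earlier answers. The steps have independent signs, so their sizes add in squares. This allows the same probability mass to be used at every scale of the spectrum.

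**Lemma 6.** *Let $s_1\ge s_2\ge\cdots$ be the singular values of any matrix $Q_{\pi,p}$, padded with zeros. Then*
$$L(Q)\ge\frac1{32}\Big(\sum_{n\in\{4,8,16,\dots\}}n^2s_n^2\Big)^{1/2}.$$

*Proof.* Discard the queries and bins of probability zero. The singular value decomposition gives
$$q(x)=\sum_js_j\,\phi_j(q)\,v_j(x),$$
where the $\phi_j$ are orthonormal in $L^2(\pi)$ and the $v_j$ are orthonormal in $L^2(p)$. Below, $n$ ranges over the numbers $4,8,16,\dots$ with $s_n>0$, and we may assume that there is at least one. Define
$$Z=\Big(\sum_nn^2s_n^2\Big)^{1/2},\qquad\beta_n=\frac{ns_n}Z,\qquad\rho_n(x)=\frac1n\sum_{j\le n}v_j(x)^2,$$
$$g(x)=p(x)\Big(\sum_n\beta_n^2\,\rho_n(x)\Big)^{1/2}.$$
We have $\sum_xp(x)\rho_n(x)=1$ and $\sum_n\beta_n^2=1$, so $\sum_xg(x)\le1$ by Jensen's inequality. Fix a probability vector $w_0\ge g$.

*The walk.* We maintain a vector $z$, initially zero. For each $n$, in increasing order, we play a stage of $n/4$ rounds. A round of stage $n$ proceeds as follows.

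1. Let $A=\{x:|z(x)|\le g(x)\}$ be the set of active bins.
2. Let $E$ be the space of all $f\in\mathrm{span}(v_1,\dots,v_n)$ such that $\sum_{x\in A}p(x)f(x)q'(x)=0$ whenever $q'$ is an earlier query or the all-ones vector. Let $\Pi$ be the orthogonal projection onto $E$ in $L^2(p)$.
3. Let $\omega(q)=1+\frac1n\sum_{j\le n}\phi_j(q)^2$. Draw the query $q$ with probability $\pi(q)\omega(q)/2$.
4. Set
$$f_q=\sum_{j\le n}\frac{s_n}{s_j}\,\phi_j(q)\,v_j,\qquad\delta(x)=\frac{\beta_n}{n\,\omega(q)}\;p(x)\,\mathbf 1_A(x)\,(\Pi f_q)(x).$$
5. Add $\xi\delta$ to $z$, where $\xi$ is a fresh uniform sign.

Step 2 imposes fewer than $n/2$ constraints, so $\dim E\ge n/2$. For an orthonormal basis $(e_i)$ of $E$, let $\kappa(x)=\sum_ie_i(x)^2$. Extending this basis to one of $\mathrm{span}(v_1,\dots,v_n)$ shows that $\kappa\le n\rho_n$. Expanding $\Pi$ in the basis gives
$$\sum_{j\le n}(\Pi v_j)(x)^2=\sum_{j\le n}v_j(x)\,(\Pi v_j)(x)=\kappa(x).\tag{4}$$

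*The walk defines a database.* We have $\|f_q\|_{L^2(p)}^2\le n(\omega(q)-1)\le n\,\omega(q)^2/4$, and $|(\Pi f_q)(x)|\le\|f_q\|_{L^2(p)}\sqrt{\kappa(x)}$. Therefore
$$|\delta(x)|\le\tfrac12\,\beta_n\,p(x)\sqrt{\rho_n(x)}\le\tfrac12\,g(x).$$
Only active bins move, so $|z|\le\frac32g$ at all times. The entries of each $\delta$ sum to zero. Hence $w=w_0+\frac23z_{\mathrm{final}}$ is a probability vector, and we take it as the database.

*Few bins are inactive.* By $\omega\ge1$, the orthonormality of the $\phi_j$, and (4),
$$\mathbb E[\delta(x)^2\mid\text{past}]\le\frac{\beta_n^2\,p(x)^2}{2n^2}\sum_{j\le n}\frac{s_n^2}{s_j^2}\,(\Pi v_j)(x)^2\le\frac{\beta_n^2\,p(x)^2\rho_n(x)}{2n}.$$
The process $z(x)$ is a martingale. Summing over all rounds gives $\mathbb E\,z(x)^2\le g(x)^2/8$ at every time. Thus $\Pr[x\notin A]\le1/8$ in every round.

*Each step changes its answer.* Again by orthonormality and (4),
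$$\mathbb E[\langle q,\delta\rangle\mid\text{past}]=\frac{\beta_ns_n}{2n}\sum_{x\in A}p(x)\kappa(x)\ge\frac{\beta_ns_n}{2n}\Big(\dim E-n\sum_{x\notin A}p(x)\rho_n(x)\Big).$$
Taking expectations gives $\mathbb E\langle q,\delta\rangle\ge\frac{\beta_ns_n}{2n}\left(\frac n2-\frac n8\right)=\frac3{16}\beta_ns_n$.

All later steps are orthogonal to $q$. So, with $z$ denoting the position before the round, the true answer to $q$ is
$$\langle q,w\rangle=\langle q,w_0+\tfrac23z\rangle+\tfrac23\,\xi\,\langle q,\delta\rangle .$$
The sign $\xi$ is independent of $q$, $z$, $\delta$, and everything the learner has seen. The expected loss in this round is therefore at least $\frac23\mathbb E|\langle q,\delta\rangle|\ge\beta_ns_n/8$. The total is at least $\sum_n\frac n4\cdot\frac{\beta_ns_n}8=Z/32$. ∎

The two bounds give our main result.

**Theorem 5.** *Every finite class $Q$ of linear queries on $k$ bins satisfies*
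$$\frac{\gamma_2(Q)-\sqrt3}{32\sqrt{\log k}}\le L(Q)\le\gamma_2(Q)\sqrt{2\ln k}.$$

*Proof.* The case $\gamma_2(Q)=0$ is trivial, and otherwise the upper bound is Lemma 5. Choose $\pi$ and $p$ attaining the maximum in Thm. 1. The queries have entries in $[0,1]$, so $\sum_js_j^2\le1$ and $s_1+s_2+s_3\le\sqrt3$. Group the other singular values into blocks $n\le j<2n$ for $n=4,8,\dots$. At most $\log k$ blocks are nonzero. By the Cauchy–Schwarz inequality and Lemma 6,
$$\gamma_2(Q)\le\sqrt3+\sum_nns_n\le\sqrt3+32\sqrt{\log k}\;L(Q).\qquad∎$$

The factor $\sqrt{\log k}$ in the upper bound is necessary. Take the bins to be $\{0,1\}^m$ and the queries to be the $m$ coordinates. Then $\gamma_2(Q)\le\sqrt m$, while a random point mass forces regret $m/2$.

## 5 Applications

### 5.1 Queries with Several Predicates

Thm. 5 turns estimates of $\gamma_2$ into regret bounds.

**Corollary 1.** *For axis-parallel boxes in $[N]^d$, with $d$ fixed, the optimal regret is $\Omega(\log^{d-1/2}N)$ and $O(\log^{d+1/2}N)$. For unions of $b$ ranges in $[k]$, it is $O(\sqrt b\,\log^{3/2}k)$.*

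*Proof.* The intervals of $[N]$ have $\gamma_2=\Theta(\log N)$, and $\gamma_2$ is multiplicative under tensor products [Lee et al. 2008; Matoušek et al. 2020]. So boxes have $\gamma_2=\Theta_d(\log^dN)$.

A union of $b$ ranges is a disjoint union of $O(b\log k)$ intervals of the tree in Lemma 2, and each bin lies in $O(\log k)$ intervals of that tree. The corresponding indicator vectors form a factorization, which shows that $\gamma_2=O(\sqrt b\log k)$. Both claims now follow from Thm. 5. ∎

### 5.2 Bounded VC-Dimension and Unrestricted Queries

In the next two results the regret is a power of $k$, and Lemmas 1 and 6 determine it with no logarithmic gap. Let $W_m$ be the set of nonnegative vectors on $[k]$ whose entries are multiples of $1/m$ and sum to at most $1$. It has $\binom{k+m}k$ elements, so we may give each of them the length
$$\ell_m=\min\{m,k\}\,\log\frac{2e\max\{m,k\}}{\min\{m,k\}} .$$
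For $0<\theta\le1/2$, summing over the powers of two gives
$$\sum_m\frac{\min\{m,k\}^\theta}m\,\ell_m=\sum_{m\le k}m^\theta\log\frac{2ek}m+k^\theta\sum_{m>k}\frac km\log\frac{2em}k=O_\theta(k^\theta).\tag{5}$$

**Theorem 6.** *For fixed $d\ge2$, the maximum of $L(Q)$ over classes of VC-dimension at most $d$ on $k$ bins is $\Theta_d(k^{1/2-1/(2d)})$.*

*Proof.* Let $\theta=\frac12-\frac1{2d}$ and $m=2^j$. We first round $w$ to an element of $W_m$. Begin by rounding it down to multiples of $2^{-J}$, with $J\ge j$ so large that $k2^{-J}\le1/m$.

Suppose that the current vector lies in $W_{2^i}$, with $i>j$. At most $\min\{2^i,k\}$ of its entries are odd multiples of $2^{-i}$. Color these bins by Thm. 2, and reverse the colors if their sum is positive. Adding $2^{-i}\chi$ produces a vector in $W_{2^{i-1}}$, and changes each selectivity by at most $C_d2^{-i}\min\{2^i,k\}^\theta$.

These errors decrease geometrically in $i$. Hence some element of $W_m$ answers all queries within $\varepsilon_j=(3C_d+1)\min\{m,k\}^\theta/m$. Since $\varepsilon_{j-1}\le2\varepsilon_j$, Lemma 1 and (5) give $L(Q)=O_d(k^\theta)$.

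For the lower bound we use the link between halfspaces and Euclidean distances familiar from discrepancy theory [Alexander 1990]. A single point query has regret $1/2$, so we may assume that $k$ is large. By leaving bins unused, we may also assume that the bins form the grid $[N]^d$. Let $Q$ consist of the halfspaces lying below nonvertical hyperplanes. This class has VC-dimension at most $d$.

Let $\pi$ be induced by a hyperplane with a uniform unit normal and an offset uniform in $[-\sqrt dN,\sqrt dN]$. Such a hyperplane separates bins $x$ and $y$ with probability $c_1\|x-y\|/N$. Here and below, the $c_i$ are positive constants depending only on $d$. By scaling and rotation invariance, $\|y\|=c_2\int_{\mathbb R^d}(1-\cos\langle\zeta,y\rangle)\|\zeta\|^{-d-1}d\zeta$. So every $z$ with $\sum_xz(x)=0$ satisfies
$$\mathbb E_\pi\langle q,z\rangle^2=-\frac{c_1}{2N}\sum_{x,y}z(x)z(y)\|x-y\|=\frac{c_3}N\int_{\mathbb R^d}\frac{|\sum_xz(x)e^{i\langle\zeta,x\rangle}|^2}{\|\zeta\|^{d+1}}\,d\zeta\ge\frac{c_4}N\|z\|^2 .$$
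The last step restricts the integral to one period of the numerator, centered at the origin, and uses Parseval's identity.

With $p$ uniform, this gives $s_{k-1}^2\ge c_4/(Nk)$. In Lemma 6, keep only the term in which $n$ is the largest power of two below $k$. We obtain $L(Q)\ge c_5\sqrt{k/N}=c_5k^\theta$. ∎

For unrestricted queries, we let each expert learn its own rounding error. We use the maximum-entropy learner of Shen et al. [2026]. The proof of their Theorem 2.1 bounds its total *squared* error on a database $r$ by twice the relative entropy of $r$ from the uniform distribution. This is at most $2\ln(k\max_xr(x))$.

**Theorem 7.** *The class of all subset queries and the class of all linear queries both have optimal regret $\Theta(\sqrt k)$.*

*Proof.* Take $\pi$ uniform on $\{0,1\}^k$ and $p$ uniform. Then $\mathbb E_\pi qq^{\top}\succeq I/4$, so $s_k^2\ge1/(4k)$. For $k\ge4$, Lemma 6 gives $L\ge\sqrt k/128$. For smaller $k$ we have $L\ge1/2$.

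For the upper bound, let $m=2^j$. Associate an expert with each $\hat w\in W_m$, and let $\nu=1-\sum_x\hat w(x)$. If $\nu=0$, the expert predicts according to $\hat w$. Otherwise it assumes that $w=\hat w+\nu r$ for some database $r$. It converts the feedback into answers for $r$, and predicts $\langle q,\hat w\rangle$ plus $\nu$ times the maximum-entropy prediction. If the feedback contradicts its assumption, it predicts $0$ from then on.

Consider the expert $\hat w=\lfloor mw\rfloor/m$. It is exact if $\nu=0$. Otherwise its assumption is correct, $\max_xr(x)\le1/(m\nu)$, and $\nu\le\Lambda:=\min\{1,k/m\}$. Since $2t^2\ln(1/t)\le1$ on $(0,1]$, its total squared error is at most
$$2\nu^2\ln\frac k{m\nu}\le\Lambda^2\Big(1+2\ln\frac k{m\Lambda}\Big).$$
Take $\varepsilon_j=\min\{m,k\}^{1/2}/m=\Lambda/\min\{m,k\}^{1/2}$. The expert errs by more than $\varepsilon_j$ in at most $\min\{m,k\}\big(1+2\ln\frac k{m\Lambda}\big)=O(\ell_m)$ rounds. Lemma 1 and (5), with $\theta=1/2$, give $L=O(\sqrt k)$. ∎

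### 5.3 Dynamic Databases

In the dynamic model of Shen et al. [2026], the database may change in each of $T$ rounds. The regret is the learner's total absolute error minus that of the best fixed database. This part of their question needs only the block argument of Ben-David et al. [2009], and we include it for completeness.

**Theorem 8.** *For dynamic databases, the optimal regret of join queries on $u$ tables is $\Theta(\min\{T,\sqrt{Tu\log k}\})$. The same holds for range queries, with $u=1$.*

*Proof.* Join queries are subset queries on $k^u$ bins, evaluated on product distributions. For linear queries on $K$ bins, Shen et al. [2026, Cor. D.14] give regret $O(\sqrt{T\log K})$ against every fixed distribution. Taking $K=k^u$, and noting that the regret is never more than $T$, gives the upper bound.

For the lower bound, play $b=\min\{T,u\lfloor\log k\rfloor\}$ blocks of $r=\lfloor T/b\rfloor$ rounds. In each block, repeat the next query of the binary searches in Thm. 4. Answer with independent fair bits, which point-mass databases can realize. Then continue the search according to the majority answer. In any leftover rounds, ask the query that selects everything.

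The learner loses at least $r/2$ per block in expectation. Some fixed database of point masses agrees with all the majorities. By Khintchine's inequality, its expected loss per block is at most $r/2-\sqrt{r/8}$. The expected regret is therefore at least $b\sqrt{r/8}\ge\sqrt{bT}/4$. ∎

## 6 Conclusions

We determined the optimal regret of range queries under absolute loss, for static and dynamic databases. We also showed that the factorization norm determines the static regret of every finite class of linear queries, up to a factor $O(\sqrt{\log k})$ and an additive constant. For the hardest classes of a given VC-dimension $d\ge2$, and for unrestricted queries, our bounds are tight.

Some gaps remain. Our static bounds for joins differ by a factor $O(\log 2u)$, and those for boxes in two or more dimensions differ by a factor $O(\log N)$. On range queries, our bound for Algorithm 1 is $O(\log^{3/2}k)$. We do not know whether the optimal $O(\log k)$ can be attained in polynomial time.
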